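# Making Right Decisions in Polynomial Time, at Almost Every Kendall Tau Radius

Claude

*Autonomous unpublished manuscript*

Suppose that votes are noisy estimates of a true ranking of $m$ alternatives, and that we know only a bound $t$ on their average Kendall tau distance from it. Benade, Kahng and Procaccia proposed choosing the outcome with the smallest average error over all rankings consistent with this bound. We show that for every vote profile, and every $t$ outside a set of length $\varepsilon m^2$, these rankings can be approximately counted and almost uniformly sampled in time $f(\varepsilon)$ times a fixed polynomial. Given any feasible $t$, the algorithm can also find a radius in $[t,t+\varepsilon m^2]$ at which it succeeds. Consequently, a single randomized polynomial-time algorithm approximates the rule, to any fixed precision, at all but a vanishing fraction of radii. Unless NP = RP, some exceptional radii are unavoidable, and the margin $\varepsilon m^2$ cannot be reduced to $m^{2-\gamma}$ for any fixed $\gamma>0$. These results rest on a general theorem about counting the solutions of one quadratic inequality with bounded coefficients.

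## 1 INTRODUCTION

One of the oldest tasks in social choice is to aggregate *objective opinions*. The alternatives have a true order of quality, each voter reports an imperfect estimate of it, and the group wants an outcome that is accurate with respect to the truth.

Finding the single most plausible ranking does not accomplish this task. As Young [1988] observed, the alternative most likely to be best need not head the most likely ranking. A good decision weighs all the rankings that might be true, and there can be exponentially many. The most plausible ranking is NP-hard to find [Bartholdi et al., 1989], but its score can be approximated arbitrarily well [Kenyon-Mathieu and Schudy, 2007]. In this paper we give a counterpart of that approximation scheme for the problem of weighing them all.

### 1.1 The Average-Case Approach

Procaccia et al. [2016] dispense with noise models, and assume only that the average distance between the votes and the truth is at most $t$. The rankings consistent with this assumption form a "ball" $\mathcal B_t(\pi)$ around the profile $\pi$. Benade et al. [2017] introduce the rule AVG, which minimizes the average error over the ball. They prove accuracy guarantees for it, and their experiments indicate that it tolerates overestimates of $t$. They compute it by listing the ball, which suits the small instances that concern them, but takes exponential time in general.

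Avoiding enumeration is difficult. The ball may consist of distant clusters, and the right decision then depends on the ratio of their sizes. Estimates of the *logarithm* of these sizes up to $o(m)$, of the kind supplied by mean-field methods [Jain et al., 2019], do not determine this ratio. Algorithms for counting the solutions of a linear inequality [Dyer, 2003; Morris and Sinclair, 2004] do not apply, because the distance depends on pairs of alternatives.

The closest earlier work replaces the hard constraint with exponential (Gibbs) weights. Hughes et al. [2015] give a Markov chain for the Mallows posterior, and show that it can mix exponentially slowly. For Ising models on $m$ spins, Koehler et al. [2022] count and sample with a running time whose exponent grows with the number of large eigenvalues. When the couplings are bounded by $\beta/m$, this number can be of order $\beta^2$. Yi [2026] gives a deterministic scheme for such couplings at zero field, when the top eigenvalue is bounded below one. Moreover, a Gibbs sampler would not by itself solve our problem, since the Gibbs distributions of a mean-field model can skip entire intervals of energies [Ellis et al., 2000].

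### 1.2 Our Approach and Results

We show that the difficulty of sampling from the ball is controlled by how quickly it grows when $t$ increases. All of our results on rankings concern the Kendall tau distance.

In Section 3, we prove our main technical result, for an arbitrary inequality built from bounded pairwise terms, over an alphabet of any size. If relaxing the inequality increases the number of solutions at exponential rate at most $\beta$, then we can approximately count and sample the solutions in time $f(\beta)$ times a polynomial *whose degree does not depend on $\beta$*. The same running time holds for Gibbs distributions at inverse temperature $\beta$, with no growth assumption. In particular, for zero-field Ising models with couplings bounded by $\beta/m$, we remove $\beta$ from the exponent in the bound of Koehler et al.

In Section 4, we show that a ball cannot grow quickly at many radii. We can therefore approximate AVG, on every profile, for all $t$ outside a set of length $\varepsilon m^2$. Alternatively, the algorithm can raise any feasible $t$ by at most $\varepsilon m^2$, which keeps the true ranking in the ball. The running time remains polynomial when $\varepsilon$ tends to zero sufficiently slowly. Since distances range up to $\binom m2$, these guarantees are meaningful when voters err on a non-negligible fraction of the pairs.

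In Section 5, we show that, unless NP = RP, the exceptional radii cannot be eliminated and the exponent $2$ cannot be lowered.

## 2 PRELIMINARIES

Let $A=[m]$ be the set of alternatives, and let $\sigma(a)$ denote the position of $a$ in a ranking $\sigma$. The *Kendall tau distance* $d(\sigma,\sigma')$ counts the pairs that two rankings order differently. For a collection $S$ of rankings, $d(\sigma,S)$ is the average distance from $\sigma$ to its members. Given a profile $\pi$ of $n$ votes, define
$$\mathcal B_t(\pi)\triangleq\{\sigma: d(\sigma,\pi)\le t\},\qquad t_{KEM}\triangleq\min_\sigma d(\sigma,\pi).$$
A radius $t$ is *feasible* if $t\ge t_{KEM}$. When asked for a ranking, AVG minimizes $d(\cdot,\mathcal B_t(\pi))$. When asked for a set $Z$ of $z$ alternatives, it minimizes the average of the *loss* $\min_{a\in Z}\sigma(a)$ over $\sigma\in\mathcal B_t(\pi)$.

Fix $\eta>0$ and $z$. An algorithm *solves* $(\pi,t)$ if, given $\delta\in(0,1)$, it performs the following tasks.

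- *Counting.* With probability at least $1-\delta$, it estimates $|\mathcal B_t(\pi)|$ within a factor of $1\pm\delta$.
- *Sampling.* It returns a ranking whose law is within total variation distance $\delta$ of the uniform distribution on $\mathcal B_t(\pi)$.
- *Deciding.* With probability at least $1-\delta$, it returns a ranking and a set of size $z$ that are within a factor of $1+\eta$ of optimal for the two objectives of AVG.

We write poly for a polynomial in the input length and $1/\delta$. For the third task it may depend on $\eta$ and $z$; it depends on no other parameter. The letter $f$ denotes a computable function, which may change between statements. Inputs are rational, and we allow exact sampling from explicitly listed rational probabilities.

A *pairwise model* is a symmetric matrix $F$ with entries in $[0,1]$, indexed by $U=[m]\times[q]$, such that $F((i,\omega),(i,\omega'))=0$ for all $i,\omega,\omega'$. We identify an *assignment* $x\in[q]^m$ with the indicator vector of $\{(i,x_i):i\in[m]\}$, and a product distribution over assignments with its mean $p\in[0,1]^U$. For $y\in\mathbb R^U$, let
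$$H(y)\triangleq\frac{y^\top Fy}{2m}.$$
On assignments and product distributions, $0\le H\le m/2$. Finally, define
$$V(t)\triangleq|\{x:H(x)\le t\}|,\qquad V_\beta(t)\triangleq\max_{s\ge0}e^{-\beta s}V(t+s).$$

Our algorithms produce weighted samples, which are used in the standard way.

**Lemma 2.1.** *Let $(X,w)$ be random, with $w\ge0$ and $\mathbb E[w\,\mathbb I[X=x]]=\mu(x)$ for all $x$. Suppose that $Z=\sum_x\mu(x)>0$ and $\mathbb E[w^2]\le KZ^2$. Then $\lceil K/\delta^3\rceil$ independent copies suffice to estimate $Z$ within a factor of $1\pm\delta$ with probability $1-\delta$, and to sample within total variation distance $\delta$ of $\mu/Z$.*

*Proof.* The average weight $\hat Z$ satisfies $\mathbb E(\hat Z/Z-1)^2\le\delta^3$, so Chebyshev's inequality gives the first claim. To sample, return a copy with probability proportional to its weight (or any copy, if $\hat Z=0$). For a set $E$, let $\hat Z_E$ be the average of $w\,\mathbb I[X\in E]$. Given the copies, the probability of returning a member of $E$ differs from $\hat Z_E/Z$ by at most $|\hat Z/Z-1|$. Now take expectations. □

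## 3 COUNTING FEASIBLE ASSIGNMENTS, IN GENERAL

**Theorem 3.1.** *There is a randomized algorithm that, given a pairwise model, $t\in[0,m]$, and an integer $\beta\ge1$, runs in time $f(\beta)\cdot\mathrm{poly}$ and returns an assignment $X$ and a weight $w\ge0$ such that*
$$\mathbb E\big[w\,\mathbb I[X=x]\big]=\mathbb I[H(x)\le t]\ \text{ for all }x,\qquad \mathbb E[w^2]\le f(\beta)\,m^{11}\,V_\beta(t)^2.$$

We first find a bounded number of statistics that account for all the strong interactions. Once these are pinned down, the solutions are dominated by a product distribution. Smoothing a few directions with a Gaussian kernel, and then applying importance sampling, is also the strategy of Koehler et al. [2022]. Quadratic penalties that restore convexity appear in the work of Costeniuc et al. [2005]. Our additional tasks are to accommodate the hard constraint and the unbounded alphabet, and to choose the values of the statistics without enumerating them.

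Throughout this section, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide computable constants that depend only on $\beta$. Since $H\le m/2$,
$$v\triangleq q^{-m}V_\beta(t)\ge e^{-\beta m/2}.\tag{1}$$
We may assume that $m$ is large in terms of $\beta$. Otherwise, by (1), it suffices to draw $X$ uniformly and set $w=q^m\,\mathbb I[H(X)\le t]$.

### 3.1 Isolating a Few Statistics

The relative entropy of a product distribution $p$ from the uniform distribution is $D(p)=\sum_{a\in U}p_a\ln(qp_a)$. Let $\mathcal P$ be the convex set of product distributions with $D(p)\le4\beta m$. Note that $p/m$ is a probability distribution on $U$.

**Lemma 3.2.** *Let $\gamma>0$ depend only on $\beta$. In time $f(\beta)\cdot\mathrm{poly}$ we can compute a partition $U_1,\dots,U_k$ of $U$ with $k=O(1)$, and symmetric matrices $F_0,F_1$ with entries in $[-1,1]$ and sum $F$, such that:*

1. *$F_0$ is constant on each $U_i\times U_j$.*
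2. *For every $p\in\mathcal P$, the operator $(Tg)(a)=\frac1m\sum_bF_1(a,b)p_bg(b)$ has norm at most $\gamma$ on $L^2(p/m)$.*

*Proof.* We use the weak regularity lemma of Frieze and Kannan [1999]. For any $\tau>0$, it gives a partition into $2^{O(1/\tau^2)}$ parts such that, if $F_0$ averages $F$ over each pair of parts and $F_1=F-F_0$, then
$$\Big|\sum_{a\in S,\,b\in S'}F_1(a,b)\Big|\le\tau|U|^2\quad\text{for all }S,S'\subseteq U.\tag{2}$$
The partition can be found deterministically. Indeed, Alon and Naor [2006] maximize the left side of (2) within an absolute constant factor in polynomial time. As long as the resulting value is $\Omega(\tau|U|^2)$, refining by $S$ and $S'$ raises the mean square of $F_0$ by $\Omega(\tau^2)$.

Fix $p\in\mathcal P$, and draw $a,b,c,e$ independently from $p/m$. Conditioning on $c$ and $e$ gives
$$\|T\|^4\le\operatorname{tr}T^4=\mathbb E[F_1(a,b)F_1(b,c)F_1(c,e)F_1(e,a)]\le\max_{|g|,|h|\le1}\big|\mathbb E[F_1(a,b)g(a)h(b)]\big|.$$
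For $\rho>1$, call $a$ heavy if $qp_a>\rho$. Since $D(p)\le4\beta m$ and $y\ln y\ge-1$, the heavy elements have probability at most $(4\beta+1)/\ln\rho$. By (2), the pairs with no heavy element contribute at most $4\rho^2\tau$. Hence
$$\|T\|^4\le4\rho^2\tau+\frac{2(4\beta+1)}{\ln\rho}.$$
Choose $\rho$ large, and then $\tau$ small. □

The next lemma shows that $F_1$ has little effect. Its first step is the decoupling argument used for the Hanson–Wright inequality [Rudelson and Vershynin, 2013].

**Lemma 3.3.** *Suppose that $\gamma$ is small enough in terms of $\beta$. If $p\in\mathcal P$, $x\sim p$, and $\xi=x-p$, then $\mathbb E\exp(\beta|\xi^\top F_1\xi|/m)\lesssim1$.*

*Proof.* We repeatedly use the fact that a centered variable $Y$ with $|Y|\le b$ satisfies
$$\mathbb E e^Y\le\exp(e^b\,\mathbb EY^2).\tag{3}$$
It suffices to bound $\mathbb E\exp(s\,\xi^\top F_1\xi/m)$ for $s=\pm\beta$. Write $\xi=\sum_i\xi_i$, where $\xi_i$ is supported on $\{i\}\times[q]$. These vectors are independent and centered, and $\|\xi_i\|_1\le2$. The terms $\xi_i^\top F_1\xi_i/m$ total at most $4$ in absolute value.

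The sum of the other terms is the average of $\frac4m\sum_{i\in I,j\notin I}\xi_i^\top F_1\xi_j$ over all $I\subseteq[m]$. By Jensen's inequality, we may fix $I$. Let $Z_j=F_1\xi_j$ for $j\notin I$, let $Z_j=0$ otherwise, and let $Z=\sum_jZ_j$. Norms and inner products below are those of $L^2(p/m)$. The entries of $Z$ lie in $[-2m,2m]$, so applying (3) to each $i\in I$ gives
$$\mathbb E\exp\Big(\frac{4s}m\sum_{i\in I}\xi_i^\top Z\Big)\le\mathbb E\exp\big(c\|Z\|^2/m\big),\qquad c=16\beta^2e^{16\beta}.$$

Let $Y_1,\dots,Y_m$ be independent, each obtained by picking a uniform index $j$ and drawing a fresh copy of $Z_j$. They are centered, $\|Y_i\|\le2$, and
$$\mathbb E\langle h,Y_i\rangle^2\le\|Th\|^2\le\gamma^2\|h\|^2\quad\text{for every }h.$$
Let $S_i=Y_1+\dots+Y_i$. Couple the variables so that the first copy drawn for index $j$ is $Z_j$ itself. Then $\mathbb E[S_m\mid Z_1,\dots,Z_m]=(1-(1-1/m)^m)Z$, and this coefficient is at least $1/2$. By Jensen's inequality, it remains to bound $\mathbb E\exp(4c\|S_m\|^2/m)$.

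Let $C=4c+1$, and require that $4C^2e^{8C}\gamma^2\le1$. For $0\le\alpha\le C$, expand the square and apply (3) to $2\alpha\langle S_{i-1},Y_i\rangle/m$, which is bounded by $8C$. This gives
$$\mathbb E\big[e^{\alpha\|S_i\|^2/m}\mid S_{i-1}\big]\le e^{4C/m}\,e^{(\alpha+1/m)\|S_{i-1}\|^2/m}.$$
Iterating from $i=m$ and $\alpha=4c$ yields the bound $e^{4C}$. □

Fix such a $\gamma$, with $\beta\gamma\le1/2$, and the corresponding partition. Our statistics are the coordinates of $Ny\in\mathbb R^k$, where $(Ny)_i=\sum_{a\in U_i}y_a$. Writing $|\cdot|$ for the Euclidean norm, we have
$$|y^\top F_0y|\le k|Ny|^2\quad\text{for all }y\in\mathbb R^U.\tag{4}$$

### 3.2 A Family of Product Distributions

Define $\Lambda\in[\beta k,2\beta k]$ by $e^{-\Lambda/m}=1-\beta k/m$. For $u\in[0,m]^k$, let
$$G_u(x)\triangleq e^{-\Lambda|Nx-u|^2/m},\qquad\kappa(x)\triangleq\sum_{u\in\{0,\dots,m\}^k}G_u(x).$$
The number $\kappa(x)$ is rational and easy to compute, as it is a product of $k$ one-dimensional sums. Each of these lies between $\sum_{j=0}^{\lceil m/2\rceil}e^{-\Lambda j^2/m}$ and four times that value. Hence there is a number $\kappa\ge1$ such that $\kappa\le\kappa(x)\lesssim\kappa$ for all $x$.

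Let $r=k+1$. For a parameter $\theta=(\theta_0,u)\in[0,m]^r$, write $\lambda=\beta\theta_0/m$, and define
$$\Phi_\theta(p)\triangleq D(p)+\lambda H(p)+\frac\Lambda m|Np-u|^2,\qquad\varphi(\theta)\triangleq\min_{p\in\mathcal P}\Phi_\theta(p).$$
Let $M=\lambda F+2\Lambda N^\top N$. By (4),
$$y^\top My\ge\lambda\,y^\top F_1y\quad\text{for all }y.\tag{5}$$
At a strictly positive $p\in\mathcal P$, Lemma 3.2 gives $|y^\top F_1y|\le\gamma m\sum_ay_a^2/p_a$. The Hessian of $\Phi_\theta$ therefore satisfies
$$\sum_a\frac{y_a^2}{p_a}+\frac{y^\top My}m\ \ge\ \frac12\sum_a\frac{y_a^2}{p_a}\ \ge\ \frac{\|y\|_1^2}{2m}.\tag{6}$$
Thus $\Phi_\theta$ is strongly convex on $\mathcal P$. Its minimizer $p_\theta$ is unique, and the ellipsoid method computes it deterministically to any inverse polynomial precision [Grötschel et al., 1988]. Also, $\varphi$ is $O(1)$-Lipschitz, because each function $\theta\mapsto\Phi_\theta(p)$ is.

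Call $\theta$ *regular* if $\varphi(\theta)<4\beta m$. In this case $D(p_\theta)<4\beta m$, so the entropy constraint is slack. Since $y\ln y$ has infinite slope at zero, $p_\theta$ is strictly positive and stationary. That is,
$$p_\theta(i,\omega)=\frac{e^{-h(i,\omega)}}{\sum_{\omega'}e^{-h(i,\omega')}},\qquad h=\frac{Mp_\theta-2\Lambda N^\top u}m.\tag{7}$$
In particular, $\|h\|_\infty\lesssim1$, and all entries of $p_\theta$ are $\gtrsim1/q$.

Let $P_\theta(x)$ be the probability of $x$ under $p_\theta$, and let $\xi=x-p_\theta$. For regular $\theta$, (7) gives $\ln(q^mP_\theta(x))=D(p_\theta)-h^\top\xi$. The vector $h$ is also the gradient of the quadratic function $\Phi_\theta-D$ at $p_\theta$. Expanding this function around $p_\theta$, we obtain
$$q^{-m}e^{-\lambda H(x)}G_u(x)=e^{-\varphi(\theta)}P_\theta(x)\,e^{-R(x)},\qquad R(x)\triangleq\frac{\xi^\top M\xi}{2m}.\tag{8}$$
By (5) and Lemma 3.3,
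$$\mathbb E_{x\sim p_\theta}\big[e^{-2R(x)}\big]\lesssim1.\tag{9}$$

We assign to $\theta$ the weight
$$W(\theta)\triangleq\exp\big(\psi(\theta)-\beta\max\{E(\theta),0\}\big),$$
where $\psi(\theta)\triangleq\lambda H(p_\theta)-\varphi(\theta)$ and $E(\theta)\triangleq H(p_\theta)-t$. The next two lemmas show that $\psi$ and $E$ are smooth, and that the total weight is small.

**Lemma 3.4.** *At regular parameters, $\psi$ and $E$ are smooth. For $1\le j\le r$, their partial derivatives of order $j$ are $O(m^{1-j})$.*

*Proof.* Write the first formula in (7) as $p=s(h)$, and consider the equation
$$h-\frac{Ms(h)-2\Lambda N^\top u}m=0\tag{10}$$
in the variables $h$ and $\theta/m$, both with the maximum norm. For each $i$, the $j$th derivative of $h\mapsto s(h)(i,\cdot)$, as a multilinear map into $\ell_1$, is bounded in terms of $j$ alone. Indeed, pairing it with a bounded test vector gives a joint cumulant of $j+1$ bounded variables. Since the entries of $M$ are $O(1)$, the derivatives of the left side of (10) of orders $1,\dots,r$ have norm $O(1)$.

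The derivative with respect to $h$ maps $b$ to $b'=b+My/m$, where
$$y(i,\omega)=p(i,\omega)\Big(b(i,\omega)-\sum_{\omega'}p(i,\omega')b(i,\omega')\Big).$$
We have $y^\top b=\sum_ay_a^2/p_a$, so (6) gives $\|y\|_1^2/(2m)\le y^\top b'\le\|y\|_1\|b'\|_\infty$. It follows that $\|y\|_1\le2m\|b'\|_\infty$, and hence that $\|b\|_\infty\lesssim\|b'\|_\infty$. This derivative therefore has an inverse of norm $O(1)$.

The implicit function theorem gives a smooth local solution of (10). Near a regular parameter it defines stationary points inside $\mathcal P$, which are the minimizers by convexity. Differentiating (10) repeatedly expresses each derivative of $h$ through the bounded inverse and derivatives of lower order. Thus the derivatives of $h$ with respect to $\theta/m$, up to order $r$, are $O(1)$, and so are those of $H(p_\theta)/m$ and $Np_\theta/m$. Finally, stationarity gives
$$\nabla\varphi(\theta)=\big(\beta H(p_\theta)/m,\ 2\Lambda(u-Np_\theta)/m\big).$$
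Rescaling from $\theta/m$ to $\theta$ proves the lemma. □

**Lemma 3.5.** *Let $\mathcal W$ be the sum of $W(\theta)$ over all regular $\theta\in\{0,\dots,m\}^r$. Then $\mathcal W\lesssim m^4\kappa v$.*

*Proof.* Define
$$Y(u)=q^{-m}\sum_xG_u(x)\,e^{-\beta\max\{H(x)-t,0\}}.$$
Grouping the assignments by $\lceil\max\{H(x)-t,0\}\rceil$ shows that $\sum_uY(u)\lesssim m\kappa v$. There are $m+1$ choices of $\theta_0$, so it suffices to prove that $W(\theta)\lesssim m^2Y(u)$ for regular $\theta=(\theta_0,u)$.

Write $p=p_\theta$. The function $y\mapsto\lambda y-\beta\max\{y-t,0\}$ is $\beta$-Lipschitz, so (8) yields
$$Y(u)\ge W(\theta)\cdot\mathbb E_{x\sim p}\big[e^{-R(x)-\beta|H(x)-H(p)|}\big].\tag{11}$$
We have $H(x)-H(p)=L(x)+\xi^\top F\xi/(2m)$, where $L(x)=p^\top F\xi/m$. The variable $L$ is a sum of independent centered terms, each ranging over an interval of length at most $1$. Each of the events $L\le4$ and $L\ge-4$ has probability at least $1/4$. This follows from the Berry–Esseen theorem if the standard deviation is at least $4$, and from Cantelli's inequality otherwise.

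Draw $x,x'$ independently from $p$, and change $x$ into $x'$ one coordinate at a time. Each of the resulting $m+1$ hybrids has law $p$. With probability at least $1/16$, we have $L(x)\le4$ and $L(x')\ge-4$, and then some hybrid satisfies $|L|\le4$.

For each hybrid, $N\xi$ is a prefix sum of the vectors $N\xi_i'$ plus a suffix sum of the vectors $N\xi_i$. Since $\mathbb E|N\xi_i|^2\le1$, Kolmogorov's maximal inequality shows that all these partial sums have norm at most $8\sqrt m$, except with probability $2/64$. A union bound over the hybrids now gives
$$\Pr_{x\sim p}\big[|L(x)|\le4\text{ and }|N\xi|\le16\sqrt m\big]\ge\frac1{32(m+1)}.$$
By Lemma 3.3 and Markov's inequality, we keep at least half of this probability if we also require $\beta|\xi^\top F_1\xi|/m\le\ln m+O(1)$. On the resulting event, (4) gives $R(x)+\beta|H(x)-H(p)|\le\ln m+O(1)$. The expectation in (11) is therefore $\gtrsim m^{-2}$. □

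### 3.3 Choosing the Parameter

We wish to draw $\theta$ with probability roughly proportional to $W(\theta)$. Enumerating the parameters would take time $m^r$, and put $\beta$ in the exponent. Instead, we approximate $\psi$ and $E$ by polynomials on just $O(m)$ boxes. It is known that smoothness reduces the number of *queries* needed for sampling in this way [Holzmüller and Bach, 2023]. We use quantifier elimination to reduce the running time as well.

Split $[0,m]$ at integer points into $\lceil m^{1/r}\rceil$ closed intervals of positive length at most $2m^{1-1/r}$. Their products cover $[0,m]^r$ by $O(m)$ *boxes*. A box is regular if all of its points are.

**Lemma 3.6.** *There is a distribution $\nu$ on $\{0,\dots,m\}^r$, which can be sampled and evaluated in time $f(\beta)\cdot\mathrm{poly}$, such that $\nu(\theta)\gtrsim W(\theta)/(m^3\mathcal W)$ for every integer point $\theta$ of a regular box.*

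*Proof.* Choose a box uniformly at random. Evaluate $\psi$ and $\psi-\beta E$, up to additive error $1$, on the grid that has $r$ equally spaced points along each side. Let $\hat\psi_1,\hat\psi_2$ be the interpolating polynomials of degree less than $r$ in each variable.

If the box is regular, then by Lemma 3.4 both functions are within $O(m^{1-r}(m^{1-1/r})^r)=O(1)$ of their Taylor polynomials of degree $r-1$. Interpolation reproduces those polynomials, and magnifies errors by a factor that depends only on $r$. Hence, throughout a regular box,
$$\min\{\hat\psi_1,\hat\psi_2\}=\ln W+O(1).\tag{12}$$
As $|\ln W|\lesssim m$, the integer part of the left side then lies in a known range of $O(m)$ integers. Choose $c$ uniformly from this range, and let $S$ be the set of real points of the box at which $\hat\psi_1\ge c$ and $\hat\psi_2\ge c$.

Let $g_r$ be the indicator function of $S$. For $j=r,\dots,1$, define
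$$g_{j-1}(y_1,\dots,y_{j-1})=\sup_{[a,b]}\ (1+b-a)\inf_{y\in[a,b]}g_j(y_1,\dots,y_{j-1},y),$$
where $[a,b]$ ranges over the closed subintervals, including single points, of the $j$th side of the box. All nonzero values lie in $[1,(m+1)^r]$. Let $\hat g_j$ be $g_j$ rounded down to a power of two, with zero unchanged. These functions have three properties.

1. *They are easy to evaluate.* The relation $g_j(y_1,\dots,y_j)\ge\alpha$ is a first-order formula over the reals whose length depends only on $r$. Its free variables are the $y_i$, $\alpha$, $c$, the endpoints of the box, and the coefficients of $\hat\psi_1,\hat\psi_2$. By the theorem of Tarski [1951], an equivalent Boolean combination of polynomial inequalities can be computed from $r$ alone. Evaluating it $O(\log m)$ times determines $\hat g_j$.

2. *They satisfy $\sum_y\hat g_j(y_1,\dots,y_{j-1},y)\lesssim\log m\cdot\hat g_{j-1}(y_1,\dots,y_{j-1})$, where $y$ ranges over the integers of the $j$th side.* Indeed, the same formula shows that $\{y:g_j\ge2^i\}$ is a union of $O(1)$ intervals. By the definition of $g_{j-1}$, each interval contains at most $g_{j-1}/2^i$ integers. Sum over the $O(\log m)$ values of $i$.

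3. *At least $g_0$ integer points of the box lie within distance $1$ of $S$ in the maximum norm.* By downward induction, $g_j(y_1,\dots,y_j)$ is at most the analogous count for the section of $S$ at $(y_1,\dots,y_j)$. For the inductive step, note that $[\lfloor a\rfloor,\lceil b\rceil]$ contains at least $1+b-a$ integers, each within distance $1$ of a point of $[a,b]$.

We now draw integer coordinates $y_1,\dots,y_r$ in turn, choosing $y_j$ with probability proportional to $\hat g_j$, or uniformly if all these values vanish. This defines $\nu$. We can evaluate it by summing over the boxes and the values of $c$.

Let $\theta$ be an integer point of a regular box. With probability $\gtrsim m^{-2}$, we choose this box and $c=\lfloor\min\{\hat\psi_1(\theta),\hat\psi_2(\theta)\}\rfloor$. Then $\theta\in S$, and the bounds in property 2 telescope: we draw $\theta$ with conditional probability $\gtrsim1/(g_0\log^rm)$. By (12) and Lemma 3.4, every point counted in property 3 has weight $\gtrsim W(\theta)$, so $g_0\lesssim\mathcal W/W(\theta)$. The lemma follows because $\log^rm\lesssim m$. □

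### 3.4 The Algorithm

*Proof of Theorem 3.1.* Let $\tilde P_\theta$ be the rational product distribution obtained by computing $p_\theta$ to precision $1/(qm^2)$. For regular $\theta$, the entries of $p_\theta$ are $\gtrsim1/q$, so $\tilde P_\theta(x)\ge P_\theta(x)/2$ for all $x$.

The algorithm draws a pair $(u,X)$. With probability $1/2$, it draws $X$ uniformly, and then $u$ with probability $G_u(X)/\kappa(X)$. Otherwise, it draws $\theta=(\theta_0,u)$ from $\nu$, and then $X$ from $\tilde P_\theta$. The law of the pair is
$$Q(u,x)=\frac{q^{-m}G_u(x)}{2\kappa(x)}+\frac12\sum_{\theta_0=0}^m\nu(\theta_0,u)\,\tilde P_{(\theta_0,u)}(x),$$
which is positive and can be evaluated within the time bound. Define
$$\mu(u,x)=\frac{q^{-m}G_u(x)}{\kappa(x)}\,\mathbb I[H(x)\le t].$$
The algorithm returns $X$ and $w=q^m\mu(u,X)/Q(u,X)$. Summing over $u$ proves the first assertion. For the second, we must show that $\sum_{u,x}\mu^2/Q\lesssim m^{11}v^2$. We split the values of $u$ into two classes.

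*Case 1: $\varphi(0,u)>2\beta m$.* The first term of $Q$ gives $\sum_x\mu^2/Q\le2q^{-m}\sum_xG_u(x)$. By the Gibbs variational principle, $-\ln(q^{-m}\sum_xG_u(x))$ is the minimum, over all distributions on assignments, of the relative entropy from uniform plus the expectation of $\Lambda|Nx-u|^2/m$.

If a distribution has mean $p$, this sum is at least $\Phi_{(0,u)}(p)$, by subadditivity of entropy and Jensen's inequality. That value exceeds $2\beta m$ whether or not $p\in\mathcal P$. By (1), this case contributes at most $2(m+1)^ke^{-2\beta m}\lesssim v^2$ in total.

*Case 2: $\varphi(0,u)\le2\beta m$.* Then $\varphi(\theta_0,u)\le5\beta m/2$ for all $\theta_0$. Since $\varphi$ is $O(1)$-Lipschitz and $m$ is large, every box containing such a point is regular.

We choose an integer point $\theta=(\theta_0,u)$ as follows. If $E(0,u)\le0$, take $\theta_0=0$. Otherwise, if $E(m,u)\ge0$, take $\theta_0=m$. In the remaining case $E(\cdot,u)$ changes sign, and Lemma 3.4 gives an integer $\theta_0$ with $|E(\theta)|\lesssim1$. In each case,
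$$e^{\lambda t-\varphi(\theta)}=e^{\psi(\theta)-\lambda E(\theta)}\lesssim W(\theta).$$
Since $\mathbb I[H(x)\le t]\le e^{\lambda(t-H(x))}$, identity (8) implies that $\mu(u,x)\lesssim W(\theta)P_\theta(x)e^{-R(x)}/\kappa$. Moreover, $Q(u,x)\ge\nu(\theta)P_\theta(x)/4$. By (9) and Lemma 3.6,
$$\sum_x\frac{\mu(u,x)^2}{Q(u,x)}\lesssim\frac{W(\theta)^2}{\kappa^2\nu(\theta)}\lesssim\frac{m^3\,\mathcal W\,W(\theta)}{\kappa^2}.$$
Distinct values of $u$ give distinct parameters. The sum over $u$ is therefore $\lesssim m^3\mathcal W^2/\kappa^2$, which is $\lesssim m^{11}v^2$ by Lemma 3.5. □

For Gibbs distributions, no assumption on growth is needed.

**Corollary 3.7.** *For every pairwise model and every $\beta>0$, we can estimate $Z=\sum_xe^{-\beta H(x)}$ and sample from $e^{-\beta H}/Z$, with the accuracy of Lemma 2.1, in time $f(\lceil\beta\rceil)\cdot\mathrm{poly}$.*

*Proof.* Draw $t$ uniformly from $\{0,\dots,m\}$ and apply Theorem 3.1 with $\lceil\beta\rceil$. Multiply the weight by $(m+1)e^{-\beta H(X)}\,\mathbb I[\lceil H(X)\rceil=t]$. Each $x$ now receives expected weight $e^{-\beta H(x)}$. The second moment is $\lesssim m^{13}Z^2$, because $e^{-\beta t}V_{\lceil\beta\rceil}(t)\le\max_se^{-\beta s}V(s)\le Z$. Apply Lemma 2.1. □

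## 4 MAKING THE RIGHT DECISIONS, EFFICIENTLY

We now return to voting. Fix a profile $\pi$, abbreviate $\mathcal B_t=\mathcal B_t(\pi)$, and define
$$b_\beta(t)\triangleq\max_{s\ge0}e^{-\beta s/m}|\mathcal B_{t+s}|.$$

**Theorem 4.1.** *Given a profile $\pi$, a feasible radius $t$, and positive integers $\beta,K$ such that $b_\beta(t)\le K|\mathcal B_t|$, we can solve $(\pi,t)$ in time $f(\beta)\cdot K^{O(1)}\cdot\mathrm{poly}$, where the exponent of $K$ is an absolute constant.*

*Proof.* We may assume that $t\le\binom m2$. Let $q=m^2$. For $x\in[q]^m$, let $\sigma_x$ sort the alternatives by their labels $x_a$, breaking ties by index. For $a\ne b$, let $F((a,\omega),(b,\omega'))$ be the fraction of voters who disagree with the order that these labels give to $a$ and $b$. Then $H(x)=d(\sigma_x,\pi)/m$.

Each ranking arises from exactly $\binom qm$ injective assignments, and from at most $\binom{q+m-1}m$ assignments in all. The ratio of these numbers is $\prod_{i=0}^{m-1}\frac{q+i}{q-i}\le e$. Apply Theorem 3.1 at $t/m$, and return $\sigma_X$ with weight $w'=w\,\mathbb I[X\text{ is injective}]/\binom qm$. Then
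$$\mathbb E\big[w'\,\mathbb I[\sigma_X=\sigma]\big]=\mathbb I[\sigma\in\mathcal B_t],\qquad\mathbb E[w'^2]\le f(\beta)\,m^{11}\,b_\beta(t)^2.\tag{13}$$
Counting and sampling follow from Lemma 2.1.

To decide, draw polynomially many samples, accurately enough that they can be coupled with independent uniform samples except with probability $\delta/2$. Let $\eta'>0$ be small in terms of $\eta$. By Hoeffding's inequality, except with probability $\delta/2$, every pairwise frequency is estimated within $\eta'/m^2$, and the average loss of every set of size $z$ is estimated within $\eta'$. Losses are at least $1$, so the empirically best set is nearly optimal.

For the ranking, apply the scheme of Kenyon-Mathieu and Schudy [2007] to the samples. In polynomial time, it finds a ranking whose average distance to them is within a factor of $1+\eta'$ of the minimum. Every ranking's average distance to the samples is within $\eta'$ of its average distance to $\mathcal B_t$. If $|\mathcal B_t|\ge2$, the latter is at least $1/2$, so the additive error is also a small relative error. If $|\mathcal B_t|=1$, all samples coincide, and the scheme returns that ranking. □

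It remains to show that the growth condition usually holds. For $\varepsilon\in(0,1/2]$, set $J=\lceil1/\varepsilon\rceil$ and $\beta=\lceil2\varepsilon^{-1}\ln J\rceil$.

**Lemma 4.2.** *If $t\ge t_{KEM}+\varepsilon m^2/2$, then $|\mathcal B_t|\ge m!/J^m$.*

*Proof.* Cut a ranking that attains $t_{KEM}$ into at most $J$ consecutive blocks, of sizes $m_i\le\lceil m/J\rceil$. Reordering within the blocks changes at most $\sum_i\binom{m_i}2\le m^2/(2J)$ pairs. There are $\prod_im_i!\ge m!/J^m$ ways to do so. □

The next two theorems are our main results on voting.

**Theorem 4.3.** *There is an algorithm with running time $f(\varepsilon)\cdot\mathrm{poly}$ that, for every profile $\pi$, solves $(\pi,t)$ for all feasible $t$ outside a set of total length at most $\varepsilon m^2$. This set depends only on $\pi$ and $\varepsilon$.*

*Proof.* Apply Theorem 4.1 with $K=1$. Let $t_1<t_2<\cdots$ be the finitely many values of $d(\cdot,\pi)$. For feasible $t$,
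$$\ln b_\beta(t)=\max_j\Big(\ln|\mathcal B_{t_j}|-\frac\beta m\max\{t_j-t,0\}\Big).$$
This function is continuous, piecewise linear and nondecreasing. If $b_\beta(t)>|\mathcal B_t|$, the maximum is attained at some $t_j>t$, so the right derivative is $\beta/m$. By Lemma 4.2, the function increases by at most $m\ln J$ beyond $t_{KEM}+\varepsilon m^2/2$. The feasible radii with $b_\beta(t)>|\mathcal B_t|$ therefore have total length at most $\varepsilon m^2/2+m^2\ln J/\beta\le\varepsilon m^2$. □

**Theorem 4.4.** *Given any profile $\pi$ and any feasible $t$, in time $f(\varepsilon)\cdot\mathrm{poly}$ we can find a radius $t'\in[t,t+\varepsilon m^2]$ that satisfies $b_\beta(t')\le2|\mathcal B_{t'}|$ with probability at least $1-\delta$. On this event, we can solve $(\pi,t')$ within the same time bound.*

*Proof.* Let $t_0=t+\varepsilon m^2/2$ and $g(s)=e^{-\beta s/m}|\mathcal B_s|$. Let $g^*$ be the maximum of $g$ on $[t_0,\infty)$. By Lemma 4.2, it is attained at a point no larger than $t_0+m^2\ln J/\beta\le t+\varepsilon m^2$. This point is either $t_0$ or a multiple of $1/n$, so there are polynomially many candidates.

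Every candidate $s$ satisfies $e^{-\beta s/m}b_\beta(s)\le g^*$. Since (13) holds at every radius, averaging lets us estimate all their values $g(s)$ within $g^*/4$, with probability $1-\delta$. The candidate $t'$ with the largest estimate then has $g(t')\ge g^*/2$, and hence $b_\beta(t')\le2|\mathcal B_{t'}|$. Apply Theorem 4.1. □

Because the degree of the polynomial does not depend on $\varepsilon$, we can let $\varepsilon$ vanish.

**Corollary 4.5.** *There is a function $\varepsilon(m)\to0$ for which the algorithms of Theorems 4.3 and 4.4 run in polynomial time.*

*Proof.* Spend $m$ steps computing $f(1/2),f(1/3),\dots$, and let $\varepsilon(m)$ be the smallest argument found to have value at most $m$ (or $1/2$, if there is none). □

## 5 MAKING THE RIGHT DECISIONS, AT THE WRONG RADIUS

Both of our lower bounds reduce from the NP-hard *feedback arc set* problem: order the vertices of a digraph so as to violate as few arcs as possible, where $a\to b$ is violated if $b$ is above $a$.

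We use the construction of McGarvey [1953]. For disjoint sets $S,S'$ of alternatives, take one vote of the form $S\succ S'\succ\text{rest}$, and a second vote $\text{rest}\succ S\succ S'$ in which each of the three groups is internally reversed. The total distance from a ranking to these two votes is a constant plus twice the number of violated arcs in $S\times S'$. Repeating the two votes gives these arcs any positive integer weight.

We first show that the exponent in Theorem 4.4 is optimal, using a standard cloning argument.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$. Suppose that a randomized polynomial-time algorithm, given $\pi$ and a feasible $t$, returns with probability $2/3$ a ranking whose average distance to $\mathcal B_{t'}(\pi)$ is at most twice the minimum, for some $t'\in[t,t+m^{2-\gamma}]$. Then NP = RP.*

*Proof.* Take a digraph on $k$ vertices. Give each ordered pair an independent uniform weight in $[10k^2]$, and add $10k^4$ to the weight of each arc. By the isolation lemma [Mulmuley et al., 1987], with probability at least $9/10$ a unique order $\tau$ minimizes the violated weight. It also minimizes the number of violated arcs of the digraph. Realize the weights by a profile $\pi_0$ with $n=k^{O(1)}$ votes, and let $t_0=d(\tau,\pi_0)$.

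Form $\pi$ by replacing each vertex with $h$ clones, listed consecutively and in the same order in every vote. Let $\tau'$ be the corresponding expansion of $\tau$. Set $m=kh$, $t=h^2t_0$, and $\Delta=m^{2-\gamma}$. For a ranking $\sigma$, let $I(\sigma)$ count the inversions within the sets of clones, and let $\hat\sigma$ be the order induced on one random clone of each vertex. Then
$$d(\sigma,\pi)=I(\sigma)+h^2\,\mathbb E[d(\hat\sigma,\pi_0)].$$
If $\sigma\in\mathcal B_{t+\Delta}(\pi)$, it follows that $I(\sigma)\le\Delta$ and $\Pr[\hat\sigma\ne\tau]\le n\Delta/h^2$. Hence $d(\sigma,\tau')\le2k^2n\Delta$.

By the triangle inequality, a successful output is within distance $6k^2n\Delta$ of $\tau'$. This is less than $h^2/2$ once $h^\gamma>12k^4n$, which a polynomially large $h$ achieves. Taking the majority order between each two sets of clones then recovers $\tau$. We do not know $t_0$, but we can try all multiples of $1/n$ in $[0,k^2]$ and keep the best order found. □

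One might hope that the exceptional radii of Theorem 4.3 all lie near $t_{KEM}$. Our final result rules this out. A large cluster of rankings can enter the ball all at once, at a radius that is hard to locate.

**Theorem 5.2.** *There is a constant $c>0$ such that, even when $t\ge t_{KEM}+cm^2$, it is NP-hard to approximate $|\mathcal B_t(\pi)|$ within a factor of $2^{cm}$. Under the same restriction, it is NP-hard to find an alternative whose average position in $\mathcal B_t(\pi)$ is within a factor of $3/2$ of the minimum.*

*Proof.* Let $\alpha=10^{-7}$. On five vertices, give the arcs $1\to2$, $3\to4$ and $2\to5$ weight $2$, the arc $2\to3$ weight $1$, and the arc $4\to1$ weight $1+\alpha$. The order in $O_1=\{34125\}$ violates weight $1$. The orders in $O_2=\{12345,12354,12534\}$ violate weight $1+\alpha$. All other orders violate weight at least $2$. Moving a single vertex cannot turn the order in $O_1$ into an order in $O_2$.

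Replace the vertices with blocks $C_1,\dots,C_5$ of size $h$, and let $m=5h$. For a ranking $\sigma$, let $\mathrm{cost}(\sigma)$ be the total violated weight between blocks. Pick one random member of each block. Let $p_1$, $p_2$ and $p_0$ be the probabilities that their order lies in $O_1$, in $O_2$, and in neither.

Take two independent such selections, and pass from one to the other a block at a time. If the first gives $O_1$ and the second gives $O_2$, then one of the four intermediate selections gives neither. Thus $p_1p_2\le4p_0$.

Suppose that $\mathrm{cost}(\sigma)\le(1+\alpha)h^2$. Then $p_1+(1+\alpha)p_2+2p_0\le1+\alpha$, so $p_0\le2\alpha p_1$. There are two possibilities.

1. $p_1>0$. Then $p_2\le8\alpha$ and $p_1\ge1-10\alpha$. Each pair of blocks has at most $10\alpha h^2$ inversions relative to $34125$. An interleaving of two blocks with $I$ inversions is determined by an integer partition of $I$, and there are at most $e^{\pi\sqrt{2I/3}}$ such partitions. The ten pairwise interleavings determine the whole pattern. For large $h$, there are therefore at most $2^{h/10}(h!)^5$ rankings of this type.

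2. $p_1=0$. Then $p_2=1$, and the cost is exactly $(1+\alpha)h^2$. These are the rankings with $C_1\succ C_2\succ C_3\succ C_4$ and $C_2\succ C_5$. There are $\binom{3h}h(h!)^5\ge2^h(h!)^5$ of them.

Now take a digraph on $k$ vertices and a bound $j<k^2$ on the number of violated arcs. We may assume that $k$ is large. Set $h=k^2$, and identify the vertices with $k$ members of $C_2$. Build a profile in which the arcs of the digraph have weight $1$, and the weights between blocks are multiplied by $h/\alpha$. It has at most $20h/\alpha$ votes. Choose $t$ to correspond to total violated weight $(h/\alpha)(1+\alpha)h^2+j$. A ranking with block order $34125$ shows that $t-t_{KEM}\ge\alpha h^2/20$.

The value $(h/\alpha)\,\mathrm{cost}(\sigma)$ is always a multiple of $h$, and $j<h$. Hence every ranking in the ball is of one of the two types. A ranking of the second type belongs to the ball exactly when it violates at most $j$ arcs of the digraph.

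In a yes-instance, the ball contains at least $2^h(h!)^5/k!=2^{h-o(h)}(h!)^5$ rankings of the second type, and these make up almost all of it. The members of $C_1$ have average position $(1/2+o(1))h$, and all other alternatives have average position at least $(1-o(1))h$.

In a no-instance, the ball contains at most $2^{h/10}(h!)^5$ rankings, all of the first type. By symmetry within $C_1$ and within $C_3$, each member of $C_1$ has average position at least $2(1-10\alpha)h$, and each member of $C_3$ has average position at most $(h+1)/2+40\alpha h$.

The two counts differ by a factor of $2^{\Omega(m)}$, and a $3/2$-approximate winner belongs to $C_1$ exactly in the yes-instances. □

## 6 DISCUSSION

We close with three remarks on the scope of these results.

*Bayesian rules.* In the Mallows model with dispersion $e^{-c/m}$ and a uniform prior, the posterior is proportional to $e^{-cn\,d(\sigma,\pi)/m}$. Combining the proofs of Corollary 3.7 and Theorem 4.1, we can approximately sample from it, on every profile, in time $f(\lceil cn\rceil)\cdot\mathrm{poly}$. This covers a fixed number of noisy voters who rank many alternatives.

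*Other metrics.* Our reduction uses the fact that the Kendall tau distance is a sum over pairs. It does not cover the footrule, maximum displacement, or Cayley distances.

*Real-world implications.* Weak regularity and quantifier elimination make $f$ enormous, so $\varepsilon(m)$ tends to zero very slowly, and the algorithm is not practical as it stands. Whether a singly exponential dependence on $1/\varepsilon$ is possible remains open. The results do show that a modest overestimate of the noise, which Benade et al. [2017] favor on empirical grounds, is enough to remove the NP-hardness of approximating their rule.

## REFERENCES

N. Alon and A. Naor. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing* 35, 4, 787–803.

J. Bartholdi, C. A. Tovey, and M. A. Trick. 1989. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare* 6, 157–165.

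G. Benade, A. Kahng, and A. D. Procaccia. 2017. Making right decisions based on wrong opinions. In *Proceedings of EC*.

M. Costeniuc, R. S. Ellis, H. Touchette, and B. Turkington. 2005. The generalized canonical ensemble and its universal equivalence with the microcanonical ensemble. *Journal of Statistical Physics* 119, 1283–1329.

M. Dyer. 2003. Approximate counting by dynamic programming. In *Proceedings of STOC*.

R. S. Ellis, K. Haven, and B. Turkington. 2000. Large deviation principles and complete equivalence and nonequivalence results for pure and mixed ensembles. *Journal of Statistical Physics* 101, 999–1064.

A. Frieze and R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica* 19, 2, 175–220.

M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

D. Holzmüller and F. Bach. 2023. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237.

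D. Hughes, K. Hwang, and L. Xia. 2015. Computing optimal Bayesian decisions for rank aggregation via MCMC sampling. In *Proceedings of UAI*.

V. Jain, F. Koehler, and A. Risteski. 2019. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *Proceedings of STOC*.

C. Kenyon-Mathieu and W. Schudy. 2007. How to rank with few errors. In *Proceedings of STOC*.

F. Koehler, H. Lee, and A. Risteski. 2022. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *Proceedings of COLT*.

D. C. McGarvey. 1953. A theorem on the construction of voting paradoxes. *Econometrica* 21, 4, 608–610.

B. Morris and A. Sinclair. 2004. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing* 34, 1, 195–226.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7, 1, 105–113.

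A. D. Procaccia, N. Shah, and Y. Zick. 2016. Voting rules as error-correcting codes. *Artificial Intelligence* 231, 1–16.

M. Rudelson and R. Vershynin. 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, article 82.

A. Tarski. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Z. Yi. 2026. Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079.

H. P. Young. 1988. Condorcet's theory of voting. *American Political Science Review* 82, 4, 1231–1244.
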